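\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Heavy Traffic Limits for Processor-Sharing Queues Weighted by Remaining Service:\\ State Space Collapse, Rough Limits and the Order of SRPT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We obtain heavy traffic limits for an initially empty $GI/GI/1$ queue with finite variances, in which a job with remaining service $x$ receives a share of the server proportional to a continuous weight $w(x)>0$. Let $\bar F$ be the tail of the service distribution. State space collapse holds under diffusion scaling if $\int_0^\infty x\bar F(x)/w(x)\,dx<\infty$, and under mild conditions on $w$ this criterion is sharp. When the integral diverges, we find the scale and the limit of the queue length, assuming that $\bar F$ and $w$ vary regularly with indices $-a<-2$ and $-p$, that $w$ is well behaved at the origin, and that inter-arrival times have all moments. The limit is given by a fractional differential equation driven by the excursions of the limiting workload. It is rougher than Brownian motion for $a-2<p\le a-1$. For $p>a-1$ the queue length has the same order as under the optimal policy, SRPT.
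\end{abstract}

\section{Stochastic Processes and Heavy Traffic Limits}
\label{sec:model}

A server of unit speed divides its capacity among all jobs present. A job with remaining service $R_i(t)$ is served at rate $w(R_i(t))/\sum_kw(R_k(t))$, where $w:(0,\infty)\to(0,\infty)$ is continuous. A constant weight gives ordinary processor sharing. The weight $x^{-p}$ favors short jobs, and for large $p$ it imitates the shortest remaining processing time policy (SRPT), which minimizes the queue length \cite{Schrage}. Lu \cite{Lu} studied the fluid limit of this model for bounded increasing weights with $w(0)=0$. We ask how many jobs accumulate in heavy traffic, and how this depends on $w$.

The following assumptions are in force throughout. The sequences $(u_i)$ and $(v_i)$ are independent, and each is i.i.d.\ and positive with mean one. Their variances are finite, with sum $\sigma^2>0$. We write $v$ for a generic service amount, $\nu$ for its law and $\bar F(x)=\PP(v>x)$. System $r=1,2,\dots$ starts empty. Its $i$-th job has size $v_i$ and arrives at time $U_i=(u_1+\dots+u_i)/\alpha_r$, where $r(1-\alpha_r)\to\lambda\in\R$.

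Let $E^r(t)$ count the arrivals, and let $\mu^r(t)$ have a unit atom at each positive remaining service amount. The queue length is $Z^r(t)=\langle 1,\mu^r(t)\rangle$, where $\langle f,\mu\rangle=\int f\,d\mu$. The workload $W^r$ and the cumulative idle time $I^r$ do not depend on $w$, and it is classical \cite{Whitt} that
\begin{equation}\label{eq:RBM}
(\hat W^r,\hat I^r):=r^{-1}\big(W^r(r^2\cdot),I^r(r^2\cdot)\big)\Rightarrow(W^*,I^*).
\end{equation}
Here $W^*$ is a reflected Brownian motion started at $0$, with drift $-\lambda$ and variance $\sigma^2$, and $I^*$ is its regulator.

Let $\varphi(y,x)$ solve $\partial_y\varphi=-w(\varphi)$ with $\varphi(0,x)=x$, stopped at zero. It is continuous, nonincreasing in $y$ and nondecreasing in $x$. An arrival at a time $t_0$ with $W^r(t_0-)=0$ opens a busy period. We give that busy period its own \emph{clock} $S(t)=\int_{t_0}^tds/\langle w,\mu^r(s)\rangle$. Put $s_i=S(U_i)$, and call $S(t)-s_i$ the \emph{age} of job $i$. Then
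\begin{equation}\label{eq:clock}
R_i(t)=\varphi(S(t)-s_i,v_i),\qquad W^r(t)=\sum_i\varphi(S(t)-s_i,v_i),
\end{equation}
where the sum is over the jobs of the current busy period that have arrived by time $t$. The second identity determines $S$ from one arrival to the next, so \eqref{eq:clock} also constructs the queue. Define
\[
m(y)=\E\varphi(y,v),\qquad L(x)=\int_0^x\frac{dz}{w(z)},\qquad G(y)=\PP(L(v)>y).
\]
A job of size $x$ leaves at age $L(x)$. The function $m$ decreases from $1$ to $0$, and $h=-m'$ is a probability density on $(0,\infty)$. For $f\ge0$, a change of variables gives
\begin{equation}\label{eq:occ}
\int_0^\infty\E[f(\varphi(y,v));\varphi(y,v)>0]\,dy=\int_0^\infty f(x)\frac{\bar F(x)}{w(x)}\,dx .
\end{equation}
The quantity that decides the behavior of the queue is
\[
J=\int_0^\infty m(y)\,dy=\int_0^\infty\frac{x\bar F(x)}{w(x)}\,dx .
\]

The results are stated in sec.~\ref{sec:heuristic}, after a heuristic derivation. To illustrate them, take $w(x)=x^{-p}$ with $p\ge0$, a tail $\bar F(x)\sim Cx^{-a}$ with $a>2$, and inter-arrival times with all moments. There are then two phase transitions.
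\begin{center}
\begin{tabular}{c|c|l}
weight & order of $Z^r(r^2t)$ & limit of the queue length\\ \hline
$p<a-2$ & $r$ & a multiple of $W^*$\\
$a-2<p<a-1$ & $r^{2-(1+p)/(a-1)}$ & H\"older exponent $\frac{a-1}{1+p}-\frac12$\\
$p>a-1$ & $r^{(a-2)/(a-1)}$, as for SRPT & a path functional of $W^*$
\end{tabular}
\end{center}
The theorems also cover both boundaries. We study the limit equation in sec.~\ref{sec:unique}, and prove convergence in secs.~\ref{sec:diffusion} and~\ref{sec:fractional}.

For constant $w$, the fluid limit is due to Gromoll, Puha and Williams \cite{GPW}. Gromoll \cite{Gromoll} proved state space collapse with more than four service moments, and Lambert, Simatos and Zwart \cite{LSZ} treated Poisson arrivals in the finite variance setting. At the other end, Banerjee, Budhiraja and Puha \cite{BBP} found the heavy traffic limit of SRPT with regularly varying service, where there is no collapse. The clock is a known device. Grishechkin \cite{Gri} used it to relate a generalization of processor sharing with Poisson input to branching processes; he studied heavy traffic, and obtained SRPT as a limiting case. To our knowledge, the criterion $J<\infty$ for collapse at the process level and the limits for $J=\infty$ are new.

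Our limit equation is an excursion version of the time-change form of the rough square-root equation; see \cite{AAS} for that form. The rough square-root equation is the known limit of nearly unstable heavy-tailed Hawkes processes \cite{JR,JuR,HXZ}. Renewal arrivals destroy the branching structure behind those results, so we argue pathwise. The main step is a regularity estimate for the clock, valid from the lifetime of a typical job up to the macroscopic scale. Its tools, Wiener's lemma and the Littlewood--Paley decomposition, are standard. The use of fluid-scale windows in sec.~\ref{sec:diffusion} follows the idea of Bramson \cite{Bramson}.

\section{A Heuristic Derivation of the Limits}
\label{sec:heuristic}

Replace each term in \eqref{eq:clock} by its mean, and the arrivals by a flow of rate one. This suggests
\[
W^r(t)\approx\int_{t_0}^tm(S(t)-S(s))\,ds,\qquad Z^r(t)\approx\int_{t_0}^tG(S(t)-S(s))\,ds .
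\]
If $m$ and $G$ are integrable, only the recent past matters. Then $W^r\approx J/S'$ and $Z^r\approx(\int_0^\infty G)/S'$, so the queue length is proportional to the workload. If instead $m(y)\approx y^{-\theta}$ with $\theta<1$, the whole busy period matters. The first relation then says that the inverse $X$ of the clock has fractional derivative of order $\theta$ equal to a multiple of $W^r(X)$. The second expresses the queue length as a higher derivative of $X$. We now make these statements precise.

\begin{thm}\label{thm:ssc}
\emph{(a)} Suppose $J<\infty$. For every $T$ and every continuous $f$ on $(0,\infty)$ with $|f(x)|\le Cx$,
\[
\sup_{t\le T}\Big|\frac1r\langle f,\mu^r(r^2t)\rangle-\frac{\hat W^r(t)}{J}\int_0^\infty f(x)\frac{\bar F(x)}{w(x)}\,dx\Big|\to0\quad\text{in probability}.
\]
If $L$ is finite, this also holds when $|f(x)|\le C(1+x)$, and in particular for the queue length.

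\emph{(b)} Suppose $J=\infty$, $L$ is finite and $w$ is bounded on $[1,\infty)$. Then $Z^r(r^2\cdot)/r\Rightarrow0$.
\end{thm}

The weights of \cite{Lu} satisfy $J<\infty$, so the first assertion of (a) applies to them. They have $L\equiv\infty$, so no job leaves before its busy period ends. This is why $f$ must then vanish at the origin.

For $J=\infty$ we use the following condition.
\begin{itemize}
\item[(R)] $\bar F$ and $w$ are regularly varying at infinity, with indices $-a<-2$ and $-p$. The function $L$ is finite, and $w(x)\le x^{-C}$ near $0$ for some $C$. All moments of $u_1$ are finite.
\end{itemize}
Under (R), $J$ is finite if $p<a-2$ and infinite if $p>a-2$. Assume $J=\infty$ and put
\[
\theta=\frac{a-1}{1+p}\in(0,1],\qquad\gamma=\frac a{1+p}\in(\theta,2\theta),\qquad\gamma'=\gamma\wedge1 .
\]
We use Karamata's theorem, Potter's bounds and the uniform convergence theorem \cite[Ch.~1]{BGT} freely. The inverse $c=L^{-1}$ is regularly varying with index $1/(1+p)<\theta$, and $G=\bar F\circ c$ has index $-\gamma$. By dominated convergence,
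\begin{equation}\label{eq:m}
m(y)=\int_0^\infty G(y+L(x))\,dx\sim c(y)G(y)\int_0^\infty(1+z^{1+p})^{-\gamma}dz .
\end{equation}
So $m$ and $\bar m(y)=y^{-1}\int_0^ym$ have index $-\theta$. For large $r$, define the scales $b=b_r$, $c_r$ and $q_r$ by
\begin{equation}\label{eq:scales}
\Gamma(2-\theta)\,r\,\bar m(b)=1,\qquad c_r=c(b),\qquad q_r=\Gamma(2-\gamma')\,\frac{r^2}{b}\int_0^bG(y)\,dy .
\end{equation}
Then $b=r^{1/\theta+o(1)}$, $c_r=r^{1/(a-1)+o(1)}$ and $q_r=r^{2-\gamma'/\theta+o(1)}$.

For a continuous nondecreasing function $X$, let $D^1X$ be its left derivative, and let
\[
D^\rho X(\tau)=\frac1{\Gamma(1-\rho)}\int_{-\infty}^\tau(\tau-s)^{-\rho}\,dX(s),\qquad0<\rho<1 .
\]

\begin{defn}
Let $(g,d)$, with $d\le\infty$, be an excursion interval of $W^*$ away from zero. A \emph{limit clock} for it is a continuous strictly increasing function $S^*$ on $[g,d)$ with $S^*(g)=0$, whose inverse $X$, extended by $X=g$ on $(-\infty,0]$, satisfies
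\begin{equation}\label{eq:limit}
D^\theta X(\tau)=W^*(X(\tau)).
\end{equation}
\end{defn}

\begin{thm}\label{thm:frac}
Assume \emph{(R)} and $J=\infty$.

\emph{(a)} Almost surely, every excursion of $W^*$ has exactly one limit clock. Put $Z^*(t)=D^{\gamma'}X(S^*(t))$ inside excursions, and $Z^*(t)=0$ when $W^*(t)=0$. Then $Z^*$ is finite and continuous, and is a measurable function of $W^*$.

\emph{(b)} In the Skorokhod space $D([0,\infty),\R^2)$,
\[
\big(\hat W^r,\;Z^r(r^2\cdot)/q_r\big)\Rightarrow(W^*,Z^*).
\]

\emph{(c)} For each $x>0$, the following hold as processes in $t$, jointly with \emph{(b)}:
\begin{align*}
\frac{\mu^r(r^2t)(x,\infty)}{q_r}&\Rightarrow Z^*(t)\,\frac{\int_x^\infty\bar F/w}{\int_0^\infty\bar F/w}&&\text{if }\gamma>1,\\
\frac{\mu^r(r^2t)(c_rx,\infty)}{r^2\bar F(c_r)}&\Rightarrow\Phi_t(x):=\int_g^t\big(S^*(t)-S^*(s)+x^{1+p}\big)^{-\gamma}ds&&\text{if }\theta<1 .
\end{align*}
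Here $g$ is the last zero of $W^*$ in $[0,t]$, and $\Phi_t=0$ when $g=t$.
\end{thm}

If $\theta=1$, then $Z^*=W^*$, so collapse persists on a smaller scale. For $\theta<1$ it fails.

\begin{thm}\label{thm:prop}
Assume \emph{(R)} and $p>a-2$.

\emph{(a)} Almost surely, for every excursion $(g,d)$ and every $t\in(g,d)$, the ratio $Z^*/W^*$ is not constant on $(g,t)$. Moreover, the function $\Phi_t$ determines the whole path $(W^*(t-s))_{0\le s\le t-g}$.

\emph{(b)} Let $p\le a-1$ and $H=\theta-\frac12\in(0,\frac12)$. Almost surely, $Z^*$ is locally H\"older of every order less than $H$ on $\{Z^*>0\}$, and on no interval is it H\"older of an order greater than $H$.

\emph{(c)} Let $\tilde c_r$ satisfy $\E[v;v>\tilde c_r]\sim1/r$. Then $q_r/(r/\tilde c_r)$ has a finite positive limit if $p>a-1$, and tends to infinity if $p\le a-1$.
\end{thm}

For continuous $\bar F$, the quantity $r/\tilde c_r$ is the scale of the SRPT queue length \cite[Theorem~2]{BBP}. Thus a fixed finite power $p>a-1$ already attains the optimal order, although every job present is always in service.

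To interpret \eqref{eq:limit} for $\theta>1/2$, write $V=X'$. Inside an excursion, $W^*(X)$ formally has differential $-\lambda V\,d\tau+\sigma\sqrt V\,dB$. Equation \eqref{eq:limit} then makes $V$ the convolution of this differential with $\tau^{\theta-1}/\Gamma(\theta)$, as in the rough square-root equation. The proofs do not use this interpretation.

\section{The Existence and Uniqueness of the Limit Clock}
\label{sec:unique}

We need two almost sure properties of every excursion interval $(g,d)$ of $W^*$:
\begin{itemize}
\item[(E1)] $g>0$, and $I^*(g-\varepsilon)<I^*(g)$ for all $\varepsilon\in(0,g)$;
\item[(E2)] $W^*(g+x)\ge x^{3/4}$ for all sufficiently small $x>0$.
\end{itemize}
By Girsanov's theorem it suffices to know them for $\lambda=0$. The first holds because the zero set has no isolated points and is the support of $dI^*$. The second holds because a normalized excursion is a three-dimensional Bessel bridge \cite[Ch.~XII]{RY}, to which the Dvoretzky--Erd\H{o}s test \cite[Ch.~3]{MP} applies after time inversion.

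Limits of the queue will appear as solutions of \eqref{eq:limit} seen backwards from a given time. The next lemma identifies them.

\begin{lemma}\label{lem:unique}
Let $0<\theta\le1$, let $(g,d)$ satisfy \emph{(E2)}, and fix $t\in(g,d)$. There is at most one continuous nondecreasing $X:(-\infty,0]\to[g,t]$ that has $X(0)=t$ and satisfies \eqref{eq:limit} everywhere. For such an $X$ there is a finite $z_*<0$ such that $X=g$ on $(-\infty,z_*]$ and $X$ is strictly increasing on $[z_*,0]$.
\end{lemma}

\begin{proof}
For $\theta<1$, Tonelli's theorem and the beta integral turn \eqref{eq:limit} into
\begin{equation}\label{eq:inv}
X(z)-X(-\infty)=\frac1{\Gamma(\theta)}\int_{-\infty}^z(z-s)^{\theta-1}W^*(X(s))\,ds .
\end{equation}
This also holds for $\theta=1$, since a continuous function with a continuous left derivative is $C^1$. If $X(-\infty)>g$, the right side is infinite. Hence $X(-\infty)=g$.

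For large $k$, choose $z_k$ with $X(z_k)=g+2^{-k}$. By \eqref{eq:inv} and (E2),
\[
2^{-k}\ge\frac{(z_k-z_{k+1})^\theta}{\Gamma(1+\theta)}\,2^{-3(k+1)/4}.
\]
So $z_k$ decreases to a finite $z_*$, and $X(z)>g$ exactly when $z>z_*$. If $\theta=1$, then $X'>0$ after $z_*$. If $\theta<1$ and $X$ were constant on a subinterval of $(z_*,0]$, then $D^\theta X$ would strictly decrease there while $W^*(X)$ stayed constant. Thus $X$ is strictly increasing on $[z_*,0]$.

Let $S:[g,t]\to[0,-z_*]$ be the inverse of $X(z_*+\cdot)$. It determines $X$, so it is enough to show that $S$ is unique. If $\theta=1$, then $S(s)=\int_g^s1/W^*$. If $\theta<1$, then
\begin{equation}\label{eq:S}
\int_g^s(S(s)-S(s'))^{-\theta}ds'=\Gamma(1-\theta)W^*(s),\qquad g<s\le t,
\end{equation}
and we use the maximum principle for fractional derivatives. Suppose that, for two solutions, $S_1-S_2$ has a positive maximum at $s$. Then $S_1(s)-S_1(s')\ge S_2(s)-S_2(s')$ for all $s'<s$, strictly for $s'$ near $g$. The two integrals in \eqref{eq:S} cannot then be equal and finite. Hence $S_1\le S_2$, and by symmetry $S_1=S_2$.
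\end{proof}

Any limit clock yields such an $X$ by a shift, so it is unique. Conversely, suppose such an $X$ exists for every $t\in(g,d)$. By the lemma these functions are shifts of one another on their common ranges, so they define a limit clock. We obtain them in sec.~\ref{sec:fractional} as limits of the queue, which proves existence. The conditions on $(W^*,t,X)$ in the lemma define a Borel set. By uniqueness and the Lusin--Souslin theorem, $X$ is therefore a Borel function of $(W^*,t)$.

\section{Convergence under Diffusion Scaling}
\label{sec:diffusion}

The following conventions apply here and in sec.~\ref{sec:fractional}. We fix an integer $T$ and observe the queue up to time $r^2T$. We write \emph{whp} for ``with probability tending to one''. Whp at most $\bar k=(T+1)r^2$ jobs arrive, and we work on that event. The letter $C$ denotes deterministic constants. The letter $K$ denotes random constants that form a tight sequence in $r$ and do not depend on the time or the busy period. Both may change from line to line.

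It suffices to prove each limit along a further subsequence of an arbitrary subsequence. We may therefore use Skorokhod coupling \cite[Ch.~6]{Kallenberg} to put all the queues on one space, so that the following hold almost surely: \eqref{eq:RBM} and $r^{-2}E^r(r^2t)\to t$ hold locally uniformly, and any given countable family of tight sequences converges. In particular, the constants $K$ stay bounded and whp events eventually occur. We call this \emph{arguing pathwise}. We also use the elementary fact that if $f_r(t_r)\to f(t)$ whenever $t_r\to t$ in $[0,T]$, along any subsequence, then $f$ is continuous and $f_r\to f$ uniformly.

For one busy period, write
\[
\cW(\tau)=\sum_{s_i\le\tau}\varphi(\tau-s_i,v_i)
\]
for the workload at clock reading $\tau$. Negative readings correspond to the instant before the busy period. Let $n(y)$ be the largest number of jobs of one busy period whose $s_i$ lie in a closed interval of length $y$.

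If $\E f(v)^2<\infty$, tightness in Donsker's theorem gives, for each fixed $l$,
\begin{equation}\label{eq:block}
\max_{j\le\bar k,\ k\le lr}\ \frac1r\Big|\sum_{i=j+1}^{j+k}\big(f(v_i)-\E f(v)\big)\Big|\to0\quad\text{in probability}.
\end{equation}

\begin{lemma}\label{lem:window}
For each $y$, the sequence $n(y)/r$ is tight.
\end{lemma}

\begin{lemma}\label{lem:old}
Let $O^r_1(M)$ and $O^r_0(M)$ be the suprema over $[0,r^2T]$ of the total remaining work and of the number of the jobs present with age at least $M$. Then, for every $\varepsilon>0$,
\[
\lim_{M\to\infty}\limsup_{r\to\infty}\PP(O^r_i(M)>\varepsilon r)=0 ,
\]
for $i=1$ if $J<\infty$, and for $i=0$ if $L$ is finite.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:window}]
Choose $y_0>0$ with $m(y_0)\ge1/2$. Suppose $n(y_0)\ge lr$ for an integer $l$. Then at some time, $lr$ consecutive jobs all have age at most $y_0$. The workload is then at least the sum of their $\varphi(y_0,v_i)$. By \eqref{eq:block},
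\[
\PP(n(y_0)\ge lr)\le\PP\Big(\sup_{t\le T}\hat W^r(t)\ge l/2-1\Big)+o(1).
\]
Other values of $y$ follow by subadditivity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:old}]
Let $J<\infty$. By Lemma \ref{lem:window} we may work on $\{n(1)\le lr\}$ for a fixed integer $l$. If $k$ jobs have arrived, a job $i$ of age at least $M$ then has age at least $y_{k-i}$, where $y_j=M\vee\lfloor j/(lr)\rfloor$. Hence
\[
O_1^r(M)\le\int_0^\infty\max_{k\le\bar k}B_k(x)\,dx,\qquad B_k(x)=\sum_{i\le k}\one\{\varphi(y_{k-i},v_i)>x\}.
\]
Each $B_k(x)$ is a sum of independent indicators, with mean at most $\bar B(x)=\sum_{j\ge0}\PP(\varphi(y_j,v)>x)$. Also $B_k(x)\le B_{k-1}(x)$ unless $v_k>x$. Therefore
\[
\E\exp\Big(\max_{k\le\bar k}B_k(x)\Big)\le1+\sum_{k\le\bar k}\E\big[e^{B_k(x)};v_k>x\big]\le1+e\bar k\bar F(x)e^{2\bar B(x)}.
\]
By Jensen's inequality, $\E\max_kB_k(x)\le2\bar B(x)+\log(1+e\bar k\bar F(x))$. For integer $M$,
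\[
\frac1r\int_0^\infty\bar B(x)\,dx=\frac1r\sum_jm(y_j)\le l\Big((M+1)m(M)+\int_M^\infty m\Big),
\]
which tends to zero as $M\to\infty$. The integral of the logarithm is $o(r)$. To see this, substitute $x=rz$ and use $x^2\bar F(x)\to0$, with dominating function $\log(1+Cz^{-2})$. This proves the case $i=1$.

Now let $L$ be finite and fix $x>0$. At most $W^r/x$ jobs have remaining service above $x$. The other jobs of age at least $M$ have $L(v_i)>M$, and their departure readings $e_i=s_i+L(v_i)$ lie within $L(x)$ of one another. For $j<i\le\bar k$, let $\xi_{ji}$ indicate that $i$ arrives by $r^2T$ in the busy period of $j$, that $L(v_i)>M$, and that $|e_i-e_j|\le L(x)$. Then
\[
O_0^r(M)\le\sup_{t\le r^2T}W^r(t)/x+1+\max_j\sum_i\xi_{ji}.
\]
Let $\mathcal F_i$ be generated by all arrival times and $v_1,\dots,v_i$. Both $s_i$ and the busy period of $i$ are $\mathcal F_{i-1}$-measurable. Integrating last over the value of $v$, we get
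\[
\sum_i\E[\xi_{ji}\mid\mathcal F_{i-1}]\le G(M)\,n(2L(x)).
\]
The exponential of the partial sums of $\xi_{ji}-2\E[\xi_{ji}\mid\mathcal F_{i-1}]$ is a supermartingale. So whp $\max_j\sum_i\xi_{ji}\le2G(M)n(2L(x))+3\log r$. Now let $r$, $M$ and $x$ tend to infinity in that order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ssc}]
We argue pathwise. The countable family includes $n(1)/r$ and, for integer $M$, those $O_i^r(M)/r$ to which Lemma \ref{lem:old} applies; their limits decrease to zero as $M\to\infty$. It also includes the maxima \eqref{eq:block} for the functions $f(\varphi(y,\cdot))$, where $y$ is rational and $f$ is one of
\begin{equation}\label{eq:tests}
x,\qquad x\wedge x_0\ \ (x_0>0\text{ rational}),\qquad\one\{x>0\}.
\end{equation}

Let $t_r\to t$. We may assume that the system is busy at $r^2t_r$. Put $\tau_r=S(r^2t_r)$ and $\Lambda_r=r^{-1}\sum_{s_i\le\tau_r}\delta_{s_i-\tau_r}$. Along a subsequence, $\Lambda_r$ converges vaguely to a measure $\Lambda$ on $(-\infty,0]$ whose mass on unit intervals is bounded. Call $y\le0$ \emph{good} if $y=0$ or $\Lambda\{y\}=0$. For good points $-M<y$, and $f$ of the first two types in \eqref{eq:tests},
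\begin{equation}\label{eq:young}
\frac1r\sum_{-M<s_i-\tau_r\le y}f(\varphi(\tau_r+y-s_i,v_i))\to\int_{(-M,y]}\E f(\varphi(y-s,v))\,\Lambda(ds).
\end{equation}
Indeed, cut $(-M,y]$ into short intervals at good points. Each holds $O(r)$ consecutive jobs. Bound their ages above and below by rationals, apply \eqref{eq:block}, and refine the partition. If $\Lambda$ has no atoms, the same argument works for $f=\one\{x>0\}$, since $G$ is monotone.

The readings $\tau_r+y$ and $\tau_r$ are separated by $O(r)$ arrivals, and hence by $o(r^2)$ units of time. So $\cW(\tau_r+y)/r\to W^*(t)$. By \eqref{eq:young},
\[
\Xi(y):=\int_{(-\infty,y]}m(y-s)\,\Lambda(ds)\le W^*(t)\qquad\text{for good }y .
\]
In case (a), Lemma \ref{lem:old} gives $\Xi(y)=W^*(t)$ for good $y$. In case (b), a job receives at most $1+|y|\sup_{[1,\infty)}w$ units of service between the two readings. By Lemma \ref{lem:old}, the service given to the jobs omitted from \eqref{eq:young} is then negligible as $M\to\infty$. So in both cases $\Xi(y)=\Xi(0)$ for good $y$.

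Fix $\varepsilon>0$ and put $f_\varepsilon(y)=\Lambda(y-\varepsilon,y]$. Then
\[
\Xi(y)-\Xi(y-\varepsilon)=f_\varepsilon(y)-(h*f_\varepsilon)(y).
\]
Thus the bounded function $f_\varepsilon$ satisfies $f_\varepsilon=h^{*j}*f_\varepsilon$ almost everywhere on $(-\infty,0)$, for every $j$. For any probability density $h$ and any $z$, we have $\|h^{*j}-h^{*j}(\cdot+z)\|_1\to0$ \cite[Ch.~3]{Thorisson}. Hence $f_\varepsilon$ is constant, and on $(-\infty,0)$ the measure $\Lambda$ is a multiple of Lebesgue measure. Since $\Xi(0)=\Xi(y)$, it has no atom at $0$.

In case (b), $\Xi<\infty$ forces $\Lambda=0$, and Lemma \ref{lem:old} gives $Z^r(r^2t_r)/r\to0$. In case (a), the density of $\Lambda$ is $W^*(t)/J$. By \eqref{eq:young} at $y=0$, Lemma \ref{lem:old} and \eqref{eq:occ},
\[
\frac1r\langle f,\mu^r(r^2t_r)\rangle\to\frac{W^*(t)}J\int_0^\infty f\,\frac{\bar F}{w}
\]
for the functions in \eqref{eq:tests}, the last one provided $L$ is finite. The functions $x\wedge x_0$ give vague convergence on $(0,\infty)$. Convergence of the first moment, and of the total mass when $L$ is finite, extends this to the stated classes of $f$. Since $(t_r)$ was arbitrary, the convergence is uniform.
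\end{proof}

\section{Convergence to the Fractional Limit}
\label{sec:fractional}

Assume (R) and $J=\infty$. For a busy period, let $\zeta$ be its clock reading when it ends or at time $r^2T$, whichever comes first. For $\tau\le\zeta$ put
\[
N(\tau)=\#\{i:s_i\le\tau\},\qquad Y(\tau)=\sum_{s_i\le\tau}m(\tau-s_i).
\]
Both vanish for $\tau<0$. They are linked by the renewal equation
\begin{equation}\label{eq:renewal}
Y=N-h*N .
\end{equation}
Let $\omega(y)$ be the supremum of $|Y(\tau')-Y(\tau)|$ over all busy periods and all $\tau,\tau'\le\zeta$ with $|\tau'-\tau|\le y$. Put $\bar n(y)=n(y)+c(y)^2$.

The first lemma bounds $\omega$ by roughly the square root of $\bar n$. The second inverts \eqref{eq:renewal} one frequency band at a time, which bounds $n$ in terms of $\omega$. The third combines the two.

\begin{lemma}\label{lem:noise}
There is $\delta>0$ such that whp $|\cW(\tau)-Y(\tau)|\le r^{1-\delta}$ for all busy periods and all $\tau\le\zeta$. For each $\beta\in(0,\frac12)$, whp
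\[
\omega(y)\le Kr\,\big(\bar n(y)/r^2\big)^\beta,\qquad1\le y\le b .
\]
\end{lemma}

Fix a real Schwartz function $P$ whose Fourier transform $\hat P$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $P_y=y^{-1}P(\cdot/y)$ and $\chi=P-P_2$. Fix also $\tilde\chi$ whose transform lies in $C_c^\infty(\R\setminus\{0\})$ and equals one on the support of $\hat\chi$. The dilations $\chi_y$ and $\tilde\chi_y$ are defined like $P_y$.

\begin{lemma}\label{lem:wiener}
There are finite complex measures $Q_0$ and $Q_y$, $y\ge1$, such that
\[
\delta_0-P=Q_0*(\delta_0-h),\qquad\chi_y=Q_y*(\delta_0-h),\qquad\|Q_y\|_{TV}\le C/\bar m(y).
\]
\end{lemma}

\begin{lemma}\label{lem:reg}
\emph{(a)} For each $0<\eta<1\wedge2\theta$, whp $n(y)\le Kr^2(y/b)^\eta$ for $1\le y\le b$.

\emph{(b)} If $0<\kappa<\theta-\frac12$, then whp every busy period has a function $V$ on $\R$ with $|V|\le K$ and $|V(z)-V(z')|\le K|z-z'|^\kappa$, such that
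\[
\Big|\frac{N(bz')-N(bz)}{r^2}-\int_z^{z'}V\Big|\le Kb^{-1-\kappa},\qquad z\le z'\le\zeta/b .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
\emph{Step 1: preliminaries.} Let $\xi_i$ be martingale differences with $|\xi_i|\le B$, and let $\Sigma_k$ be the sum of the first $k$ conditional variances. Freedman's inequality \cite{Freedman} states that
\[
\PP\Big(\exists k:\ \Big|\sum_{i\le k}\xi_i\Big|\ge x,\ \Sigma_k\le s\Big)\le2\exp\Big(-\frac{x^2}{2s+2Bx}\Big).
\]
Suppose $B\ge1$ and $\Sigma_{\bar k}\le r^C$. Taking $s=4^jB^2$ for $j=0,1,\dots$ shows that, for each $\varepsilon>0$,
\begin{equation}\label{eq:freedman}
\Big|\sum_{i\le k}\xi_i\Big|\le r^\varepsilon\big(\Sigma_k^{1/2}+B\big)\quad\text{for all }k\le\bar k,
\end{equation}
outside an event whose probability is smaller than every negative power of $r$. So \eqref{eq:freedman} holds whp for polynomially many such martingales at once.

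We use the filtration $(\mathcal F_i)$ of sec.~\ref{sec:diffusion}. To restrict a sum to the busy period opened by job $j$, we multiply its $i$-th term by the indicator that $i$ belongs to that period and $U_i\le r^2T$. This indicator and $s_i$ are predictable, and there are at most $\bar k$ choices of $j$.

Choose $\delta_0>0$ with $1-\delta_0>2/a$. Whp $v_i\le r^{1-\delta_0}$ for all $i\le\bar k$, and then $\zeta\le\sum_iL(v_i)\le r^C$. Let $\psi(y,x)=x-\varphi(y^+,x)$ be the service attained at age $y$. Uniformly in $x$ and $y$,
\begin{equation}\label{eq:psi}
0\le\psi(y+z,x)-\psi(y,x)\le\sup_{\ell\ge0}\big(c(\ell+z)-c(\ell)\big)\le\begin{cases}Cc(z),&z\ge1,\\ Cz^{1/C},&0\le z\le1.\end{cases}
\end{equation}
For $z\ge1$ and $\ell\le z$, the increment is at most $c(2z)$. For $z\ge1$ and $\ell>z$, it is at most $z\sup_{[c(z),\infty)}w\le Czw(c(z))\le Cc(z)$, because $p>0$. The bound for $z\le1$ follows from $w(x)\le C(1+x^{-C})$. By that bound, estimates for sums of at most $\bar k$ values of $\psi$ extend from a grid of polynomially many clock readings to all readings, with error at most one.

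\emph{Step 2: small scales.} Let $\tau<\tau'\le\tau+y$, and put $\Delta_i(x)=\psi(\tau'-s_i,x)-\psi(\tau-s_i,x)$. If $\tau'\le\zeta$, the real time $\Delta t$ between the two readings equals the work done, $\sum_i\Delta_i(v_i)$. With $k=N(\tau')-N(\tau)$, this gives the exact identity
\[
Y(\tau')-Y(\tau)=(k-\Delta t)+\sum_i\Big(\Delta_i(v_i)-\int\Delta_i\,d\nu\Big).
\]
The martingale differences are bounded by $Cc(y)$. Each point lies in at most $n(y)$ of the intervals $(\tau-s_i,\tau'-s_i]$, so
\[
\sum_i\Delta_i(x)^2\le x\sum_i\Delta_i(x)\le n(y)\,x^2 .
\]
The sum of conditional variances is therefore at most $n(y)\E v^2$.

Since $u_1$ has all moments, whp every sum of $l$ consecutive terms among $u_1,\dots,u_{\bar k+1}$ is within $r^\varepsilon\sqrt l$ of $l$. The time $\Delta t$ lies between sums of $(k-1)^+$ and of $k+1$ consecutive inter-arrival times. As $|\alpha_r-1|\le C/r$, we get $|k-\Delta t|\le Cr^\varepsilon\sqrt{k+1}$. Together with \eqref{eq:freedman}, this shows that whp
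\begin{equation}\label{eq:small}
\omega(y)\le Cr^\varepsilon\,\bar n(y)^{1/2},\qquad1\le y\le b .
\end{equation}

\emph{Step 3: the difference $\cW-Y$.} At a reading $\tau$, this difference is a partial sum of the martingale with terms $\varphi((\tau-s_i)^+,v_i)-m((\tau-s_i)^+)$. Truncate the $v_i$ at $r^{1-\delta_0}$. This changes the sum of the means by at most $\bar k\,\E[v;v>r^{1-\delta_0}]$. That is $O(r^{1-\delta_1})$ for some $\delta_1>0$, since $(a-1)(1-\delta_0)>1$.

By Lemma \ref{lem:window}, at most $Kr^{3/2}$ jobs have age below $2r^{1/2}$. At the nearest grid reading, every other job contributes at most $\E[v^2;L(v)>r^{1/2}]$ to the conditional variance, and this decays like a power of $r$. So the sum of conditional variances is at most $Kr^{2-\delta_2}$ for some $\delta_2>0$. The first assertion now follows from \eqref{eq:freedman} with small $\varepsilon$.

\emph{Step 4: large scales.} Fix $q\in(2,a)$. A centered random walk with finite $q$-th moment can be coupled with a Brownian motion so that the error after $k$ steps is almost surely $o(k^{1/q})$ \cite{Major}. Apply this to $(v_i-1)$ and $(u_i-1)$, and use Brownian scaling and $\beta$-H\"older continuity. Whp, every sum of $k$ consecutive terms of either sequence, up to index $\bar k+1$, is then at most $Kr(k/r^2)^\beta+r^{2/q}$ in absolute value.

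The increment $\cW(\tau')-\cW(\tau)$ is a sum of $k$ consecutive $v_i$ minus $\Delta t$. By Step 3, after decreasing $\delta$ if necessary,
\[
\omega(y)\le Kr\big(\bar n(y)/r^2\big)^\beta+Cr^{1-\delta}.
\]
If $\bar n(y)\ge r^{2-\delta}$, the first term absorbs the second. Otherwise the assertion follows from \eqref{eq:small} with $\varepsilon=\delta(\frac12-\beta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wiener}]
Let $\mathcal A$ be the algebra of Fourier transforms of $L^1$ functions, with the $L^1$ norm. Wiener's lemma says that if $f\in\mathcal A$ and $1+f$ has no zeros, then $1/(1+f)\in1+\mathcal A$. Since $h$ is a density, $\operatorname{Re}(1-\hat h(\xi))>0$ for $\xi\ne0$. Add to $1-\hat h$ a smooth nonnegative function that is positive at $0$ and supported in $(-\varepsilon,\varepsilon)$. Wiener's lemma then gives a finite measure whose transform is $1/(1-\hat h)$ on $\{|\xi|\ge\varepsilon\}$. This provides $Q_0$, and also $Q_y$ with a uniform bound for $y$ in any bounded range.

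For large $y$, put
\[
\Psi_y(\xi)=\frac{1-\hat h(\xi/y)}{\bar m(y)}=\int_0^\infty(1-e^{-i\xi x})\,\Pi_y(dx),\qquad\Pi_y(x,\infty)=\frac{m(yx)}{\bar m(y)} .
\]
The norm of $\mathcal A$ is invariant under dilation, so we need to bound $\hat\chi/\Psi_y$ in $\mathcal A$. The measures $(1\wedge x)\Pi_y(dx)$ have mass one, and $\Pi_y(x,\infty)\to(1-\theta)x^{-\theta}$ by Karamata's theorem. They therefore converge weakly on $[0,\infty)$. The limit is $\theta(1-\theta)(1\wedge x)x^{-1-\theta}dx$ if $\theta<1$, and $\delta_0$ if $\theta=1$.

Write $f$ for the transform of $\tilde\chi$. The map $x\mapsto(\tilde\chi-\tilde\chi(\cdot-x))/(1\wedge x)$, with value $\tilde\chi'$ at $0$, is bounded and continuous from $[0,\infty)$ to $L^1$. Integrating it against the measures above gives
\[
f\Psi_y\to f\Psi\ \text{ in }\mathcal A,\qquad\Psi(\xi)=\Gamma(2-\theta)(i\xi)^\theta .
\]
Now $f/\Psi\in C_c^\infty\subset\mathcal A$, so $f_y:=(f/\Psi)\,f\,(\Psi-\Psi_y)\to0$ in $\mathcal A$. On the support of $\hat\chi$ we have $1-f_y=\Psi_y/\Psi$. Hence $\hat\chi/\Psi_y=(\hat\chi/\Psi)\sum_{j\ge0}f_y^j$, which is bounded in $\mathcal A$ for large $y$.
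\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
\emph{Step 1: extension to the line.} By Lemma \ref{lem:noise}, $0\le Y\le Kr$. Extend $Y$ so that it decreases linearly to zero on $[\zeta,\zeta+b]$ and vanishes afterwards. Let $\tilde\omega$ be the modulus of the extension, maximized over busy periods. It is subadditive, and $\tilde\omega(y)\le\omega(y)+Kry/b$. Extend $N$ by $N=\mathcal U*Y$, where $\mathcal U=\sum_{j\ge0}h^{*j}$ is the renewal measure. Then \eqref{eq:renewal} holds on $\R$.

The extension is bounded. To see this, let $N_0=N(\cdot\wedge\zeta)$. The function $N_0-h*N_0$ is nonnegative and agrees with $Y$ up to $\zeta$. Hence
\[
0\le N\le N_0+\mathcal U*(Y\one_{(\zeta,\zeta+b]})\le\bar k+Kr\,\mathcal U[0,b]\le Kr^2 .
\]
Here we used $\mathcal U[x,x+b]\le\mathcal U[0,b]\le2/\bar m(b)$. The last inequality is Wald's identity for steps of density $h$ truncated at $b$.

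\emph{Step 2: decomposition.} Let $2^l\le b<2^{l+1}$, and write
\begin{equation}\label{eq:LP}
N=(N-P*N)+\sum_{j=0}^{l-1}\chi_{2^j}*N+P_{2^l}*N .
\end{equation}
Put $\Omega(y)=\tilde\omega(y)/\bar m(y)$. By Lemma \ref{lem:wiener},
\[
\chi_y*N=Q_y*\tilde\chi_y*Y,\qquad N-P*N=Q_0*(Y-P_2*Y).
\]
The second identity uses $(\delta_0-P)*(\delta_0-P_2)=\delta_0-P$. The function $\tilde\chi$ and its derivatives have integral zero, and $P_2$ has integral one. Since $\tilde\omega(xy)\le(1+x)\tilde\omega(y)$, we obtain, for $k=0,1,2$,
\begin{equation}\label{eq:bands}
\begin{gathered}
\|(\chi_y*N)^{(k)}\|_\infty\le Cy^{-k}\Omega(y),\qquad\|N-P*N\|_\infty\le C\Omega(1),\\
\|(P_{2^l}*N)^{(k)}\|_\infty\le Kr^2b^{-k}.
\end{gathered}
\end{equation}
Taking increments in \eqref{eq:LP} gives
\begin{equation}\label{eq:nsum}
n(y)\le C\sum_{j=0}^{l}\big(1\wedge y2^{-j}\big)\Omega(2^j)+Kr^2y/b,\qquad1\le y\le b .
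\end{equation}

\emph{Step 3: closing the estimate.} Since $\eta<2\theta$, we can choose $\beta<\frac12$ and $\theta'<\theta$ with $\eta_1:=\eta\beta+\theta'>\eta$. Then also $2\theta'>\eta$. For $1\le y\le b$, Potter's bounds and \eqref{eq:scales} give
\[
c(y)\le C/\bar m(y)\le Cr(y/b)^{\theta'} .
\]
Let $\Theta$ be the least number at least $1$ such that $n(y)\le\Theta r^2(y/b)^\eta$ on $[1,b]$. It is finite, and $\bar n(y)\le C\Theta r^2(y/b)^\eta$. By Lemma \ref{lem:noise},
\begin{equation}\label{eq:Omega}
\Omega(y)\le K\Theta^\beta r^2(y/b)^{\eta_1},\qquad1\le y\le b .
\end{equation}
Replace $\eta_1$ by the smaller exponent $\eta\in(0,1)$ and substitute in \eqref{eq:nsum}. The two geometric series give $n(y)\le K\Theta^\beta r^2(y/b)^\eta$. Thus $\Theta\le K\Theta^\beta$, so $\Theta$ is tight. This proves (a).

For (b), choose $\eta,\beta,\theta'$ so close to $1,\frac12,\theta$ that $\eta_1\ge1+\kappa$. Put $V(z)=br^{-2}(P*N)'(bz)$. By \eqref{eq:bands} and \eqref{eq:Omega}, the $j$-th band contributes to $V$ a function bounded by $K(2^j/b)^\kappa$, with Lipschitz constant $K(2^j/b)^{\kappa-1}$. The last term of \eqref{eq:LP} contributes a function with bound and Lipschitz constant $K$. Summing gives the two bounds on $V$. Finally, $\|N-P*N\|_\infty\le Kr^2b^{-1-\kappa}$.
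\end{proof}

We also need to compare the number of jobs with its compensator. At time $r^2t$, put
\[
\bar Z_t(\ell)=\sum_iG\big(S(r^2t)-s_i+\ell\big),
\]
with the sum as in \eqref{eq:clock}. Job $i$ has remaining service above $x$ exactly when $s_i+L(v_i)>S(r^2t)+L(x)$. The indicator of $\{s_i+L(v_i)>y\}$ has conditional mean $G(y-s_i)$, and its conditional variance is at most this mean. Apply \eqref{eq:freedman} for $y$ in a grid of mesh $1/r$, and use monotonicity in $y$. For each $\varepsilon>0$ we find that whp, for all $t\le T$ and $0\le x\le r$,
\begin{equation}\label{eq:count}
\bar Z_t(L(x)+\tfrac1r)-\mathcal E\le\mu^r(r^2t)(x,\infty)\le\bar Z_t(L(x)-\tfrac1r)+\mathcal E,
\end{equation}
where $\mathcal E=r^\varepsilon\big(1+\bar Z_t(L(x)-\frac1r)^{1/2}\big)$. Integrating last over $v$ also gives
\begin{equation}\label{eq:gap}
\bar Z_t(\ell-\tfrac1r)-\bar Z_t(\ell+\tfrac1r)\le n(2/r).
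\end{equation}

From now on we argue pathwise, with all these estimates in force for integer $T$ and rational $\eta,\kappa,\varepsilon$. Define the \emph{age profile}
\[
A^r_t(x)=r^{-2}\,\#\{i:\ 0\le S(r^2t)-s_i\le bx\},\qquad x\ge0 .
\]
It counts jobs of the current busy period, whether or not they have left, and it is zero when the system is empty. It is bounded by $T+1$. By Lemma \ref{lem:reg},
\begin{align}
A_t^r(x)&\le K(x\vee b^{-1})^\eta,\label{eq:P1}\\
|A_t^r(x)-xV_t^r|&\le K(x^{1+\kappa}+b^{-1-\kappa})\qquad\text{if }\theta>\tfrac12,\label{eq:P2}
\end{align}
for some numbers $V_t^r$ with $|V_t^r|\le K$. The bound \eqref{eq:P1} also holds for increments of $A^r_t$ over any interval of length $x$. So every sequence of profiles has a subsequence that converges locally uniformly to a continuous function $A$ with $A(0)=0$.

\begin{lemma}\label{lem:sum}
Let $t_r\to t$ and $A^r_{t_r}\to A$, and put $X(z)=t-A(-z)$ for $z\le0$. Let $f$ be positive, bounded and nonincreasing on $[0,\infty)$, and regularly varying with index $-\rho$, where $0<\rho<2\theta$. With $\rho'=\rho\wedge1$,
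\[
\frac{\sum_if(S(r^2t_r)-s_i)}{\Gamma(2-\rho')\,r^2b^{-1}\int_0^bf}\to D^{\rho'}X(0)<\infty .
\]
\end{lemma}

\begin{proof}
The numerator is $r^2\int f(bx)\,A^r_{t_r}(dx)$.

Let $\rho<1$. The denominator is asymptotic to $\Gamma(1-\rho)r^2f(b)$. Also $f(bx)/f(b)\to x^{-\rho}$ uniformly on $[\varepsilon,\infty)$. The masses are bounded and $x^{-\rho}$ vanishes at infinity, so the integrals over $(\varepsilon,\infty)$ converge. Choose $\rho<\rho_1<\eta<1\wedge2\theta$. Potter's bounds give $f(bx)/f(b)\le C(x\vee b^{-1})^{-\rho_1}$ for $x\le1$. By \eqref{eq:P1} and a dyadic decomposition, the interval $[0,\varepsilon]$ contributes at most $K\varepsilon^{\eta-\rho_1}$ for large $r$. Now let $\varepsilon\to0$.

Let $\rho\ge1$, so that $\theta>\frac12$. By \eqref{eq:P2}, $V^r_{t_r}\to A'(0)=D^1X(0)$. The function $\int_0^bf$ is slowly varying in $b$, and $bf(b)/\int_0^bf\to0$. Hence the range $x>1$ is negligible. On $[0,1]$, the function $f(b\,\cdot)$ is a positive mixture of indicators of intervals starting at $0$. So \eqref{eq:P2} gives
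\[
\Big|b\int_{[0,1]}f(bx)\,A^r_{t_r}(dx)-V^r_{t_r}\int_0^bf\Big|\le K\Big(b^{-\kappa}+\int_0^b(y/b)^\kappa f(y)\,dy\Big).
\]
The right side is $o(\int_0^bf)$ by slow variation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frac}]
Let $t_r\to t$. Pass to a subsequence along which $A^r_{t_r}\to A$, and put $X(z)=t-A(-z)$. For $f=m$, the denominator in Lemma \ref{lem:sum} equals $r$. By Lemma \ref{lem:noise}, the numerator is $W^r(r^2t_r)+o(r)$. Therefore
\begin{equation}\label{eq:point}
D^\theta X(0)=W^*(t).
\end{equation}

\emph{The case $W^*(t)=0$.} If $\theta<1$, then \eqref{eq:point} forces $A\equiv0$. If $\theta=1$, then $\gamma'=\theta$. In both cases $D^{\gamma'}X(0)=0=Z^*(t)$.

\emph{The case $t\in(g,d)$.} By (E1) and the convergence of $(\hat W^r,\hat I^r)$, the busy period containing $r^2t_r$ starts at time $r^2(g+o(1))$. It has therefore seen $r^2(t-g+o(1))$ arrivals, so $X\ge g$.

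Fix $z\le0$. If $X(z)=g$, both sides of \eqref{eq:limit} vanish at $z$. If $X(z)>g$, the reading $S(r^2t_r)+bz$ is positive for large $r$. It is attained at a time $r^2t_r'$, and counting arrivals shows that $t_r'\to X(z)$. Moreover $A^r_{t_r'}(x)\to X(z)-X(z-x)$. Applying \eqref{eq:point} to the sequence $(t_r')$ gives $D^\theta X(z)=W^*(X(z))$.

Thus $X$ is the unique solution in Lemma \ref{lem:unique}. This holds for all excursions and all $t$ on one event of probability one. By sec.~\ref{sec:unique}, the limit clocks exist, are unique and are measurable functions of $W^*$. In addition, $D^{\gamma'}X(0)=Z^*(t)$, and $dA$ is the image of Lebesgue measure on $[g,t]$ under $s\mapsto S^*(t)-S^*(s)$.

\emph{The queue length.} Lemma \ref{lem:sum} with $f=G$ gives $\bar Z_{t_r}(0)/q_r\to Z^*(t)$. We claim that $n(2/r)=o(q_r)$. If $\gamma<1$, use Lemma \ref{lem:reg}(a) with $\eta>\gamma$. If $\gamma\ge1$, Lemma \ref{lem:reg}(b) gives $n(2/r)\le Kr^2b^{-1}(r^{-1}+b^{-\kappa})$, which suffices. Since $\gamma'<2\theta$, the scale $q_r$ grows like a positive power of $r$. So \eqref{eq:count} with small $\varepsilon$, together with \eqref{eq:gap}, gives
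\[
Z^r(r^2t_r)/q_r\to Z^*(t).
\]
The limit does not depend on the subsequence or on the choice of $t_r\to t$. Hence $Z^*$ is continuous and the convergence is locally uniform. This proves (a) and (b).

\emph{The remaining service amounts.} If $\gamma>1$, repeat the last argument with $f=G(\cdot+L(x))$. By \eqref{eq:occ}, this function has integral $\int_x^\infty\bar F/w<\infty$, which gives the first limit in (c). For the second, note that $G(b)=\bar F(c_r)$ and that
\[
\frac{G(bz+L(c_rx)\pm1/r)}{G(b)}\to(z+x^{1+p})^{-\gamma}\quad\text{uniformly in }z\ge0 .
\]
After division by $r^2G(b)$, both compensators in \eqref{eq:count}, taken at $c_rx$, therefore tend to $\int(z+x^{1+p})^{-\gamma}A(dz)=\Phi_t(x)$. The error $\mathcal E$ is negligible, because $r^2G(b)=r^{2-\gamma/\theta+o(1)}$ and $\gamma<2\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prop}]
Here $\theta<1$. Let $X$ be the inverse of a limit clock. If $\theta>\frac12$, Lemma \ref{lem:reg}(b) and the Arzel\`a--Ascoli theorem show that $X$ is locally $C^{1+\kappa}$ for every $\kappa<\theta-\frac12$. Let $\mathcal I^\rho$ denote convolution with $\tau_+^{\rho-1}/\Gamma(\rho)$. Then
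\begin{equation}\label{eq:WZ}
W^*\circ X=\mathcal I^{\gamma'-\theta}(Z^*\circ X).
\end{equation}
For $\gamma'=1$ this is \eqref{eq:limit}. For $\gamma'<1$ it follows from \eqref{eq:limit} by Tonelli's theorem.

(a) Suppose $Z^*=C_0W^*$ on $(g,t)$. By \eqref{eq:WZ}, the bounded function $f=W^*\circ X$ satisfies $f=C_0^j\,\mathcal I^{j(\gamma'-\theta)}f$ on $[0,S^*(t)]$ for every $j$. Letting $j\to\infty$ gives $f=0$, a contradiction.

Next, let $A$ be the limiting profile at time $t$. Then
\[
\Phi_t(x)=\frac1{\Gamma(\gamma)}\int_0^\infty e^{-sx^{1+p}}s^{\gamma-1}\Big(\int e^{-sz}A(dz)\Big)ds .
\]
By uniqueness of Laplace transforms, applied twice, $\Phi_t$ determines $A$. In turn, $A$ determines $t-g=A(\infty)$ and, through \eqref{eq:limit}, the value $W^*(t-A(z))$ for every $z\ge0$.

(b) Now $\gamma'=1$ and $Z^*=X'\circ S^*$. On $\{Z^*>0\}$ the clock $S^*$ is $C^1$, which gives the H\"older continuity. Suppose that $Z^*$ is H\"older of order $\kappa>H$ on some interval. We may take $\kappa<\theta$. Since $X$ is $C^1$ and strictly increasing, we may shrink the interval so that it lies in an excursion and $Z^*$ is bounded away from zero on it. Then $Z^*\circ X$ is $\kappa$-H\"older on the corresponding clock interval.

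By the Hardy--Littlewood theorem, $\mathcal I^\rho$ maps $\kappa$-H\"older functions to functions that are locally $(\kappa+\rho)$-H\"older in the interior of the interval, provided $\kappa+\rho<1$ \cite[\S3.1]{SKM}. The contribution of earlier clock readings is smooth there. So by \eqref{eq:WZ}, $W^*$ is H\"older of order $\kappa+1-\theta>\frac12$ on some interval. Almost surely there is no such interval.

(c) By \eqref{eq:m}, \eqref{eq:scales} and Karamata's theorem, both $rc_r\bar F(c_r)$ and $r\tilde c_r\bar F(\tilde c_r)$ have finite positive limits. The function $x\bar F(x)$ is regularly varying with nonzero index. Hence $c_r/\tilde c_r$ has a finite positive limit, and so does $r^2\bar F(c_r)/(r/\tilde c_r)$. Finally,
\[
\frac{q_r}{r^2\bar F(c_r)}=\Gamma(2-\gamma')\,\frac{\int_0^bG}{bG(b)},
\]
which tends to $\Gamma(1-\gamma)$ if $\gamma<1$ and to infinity if $\gamma\ge1$.
\end{proof}

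\section{Conclusions}
\label{sec:conclusions}

When $L$ and $J$ are finite, the weight function changes the heavy traffic queue length only by a constant factor. Under (R), a weight with $p>a-2$ lowers the order of the queue length, and the limiting state then records the whole current excursion of the workload. The order reaches that of SRPT exactly when $p>a-1$. All of these are process limits on finite horizons, for queues that start empty. We have not treated stationary distributions or their moments, and we have not tried to minimize the moment assumption on the inter-arrival times in (R).

\end{document}
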